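# The Price of a Forgetting Curve: Rate-Distortion for Online Membership Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded memory that keeps receiving new keys must forget. Its *forgetting curve* is its advantage in recognizing a key, as a function of the key's age. The rate-distortion theorem for membership testing prices each key by a KL divergence, which suggests that a curve costs the area under its KL profile. This holds if the memory can be rebuilt from the whole stream at every step.

For memories updated online, we determine the space needed for every nonincreasing curve and every false positive rate, up to an absolute constant factor. The answer is not a sum of per-key prices, and it can be infinite when the area is finite. For sliding windows and log-convex curves of amplitude $\lambda\to0$ we also find the leading constant: the online cost is $(1+o(1))\ln(1/\lambda^2)$ times the area.

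## 1 Introduction

A two-sided filter stores a set of keys and may err on both keys and non-keys. Guo and Li [11] showed that, in a large universe, accepting keys with probability $\beta$ and non-keys with probability $\alpha$ costs exactly $\mathrm{KL}(\mathrm{Bern}(\beta)\|\mathrm{Bern}(\alpha))$ per key. They interpret keys as facts memorized by a language model, and false positives as hallucinations. Their encoder sees all the facts at once.

**Errors that depend on age.** A duplicate detector, a recurrent state, or a continually trained model receives its keys one at a time and without end. To hold its false positive rate fixed, it must let old keys fade. Fix a time unit of $n$ keys, and require a key of age $\tau n$ to be accepted with probability at least $\alpha+\gamma(\tau)$. We call $\gamma$ the forgetting curve, and ask:

> *Which forgetting curves can an online filter have, and how much space does each one need?*

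### 1.1 Our contributions

We measure space in units of $n$ nats. Put $\sigma^2=\alpha(1-\alpha)$, and let $\kappa(\tau)=\mathrm{KL}(\mathrm{Bern}(\alpha+\gamma(\tau))\|\mathrm{Bern}(\alpha))$ be the static price of age $\tau$. Define

$$A=\int_0^\infty\kappa(\tau)\,d\tau,\qquad T(z)=\int_0^\infty\min\{\kappa(\tau),\sigma^2e^{-z^2}\}\,d\tau,\qquad \Psi=\int_0^\infty\sqrt{T(z)}\,dz .$$

Thus $A$ is the area under the KL profile, and $T(z)$ is the part of that area below height $\sigma^2e^{-z^2}$.

#### 1.1.1 A characterization of forgetting curves

**Theorem 1.1** (informal, see Theorem 3.1). *A nonincreasing forgetting curve costs exactly $A$ offline and $\Theta(A+\Psi^2)$ online. The implied constants depend on neither the curve nor $\alpha$.*

Corollary 3.2 draws three consequences.

**The critical curve costs a squared logarithm.** Sustaining $\gamma(\tau)\asymp(1+\tau)^{-1/2}$ up to age $H$ takes space $\Theta(\ln H)$ offline and $\Theta(\ln^2H)$ online.

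**Some affordable curves cannot be learned.** The decay $\tau^{-1/2}(\ln\tau)^{-b}$ has finite offline cost exactly when $b>1/2$. It has finite online cost exactly when $b>1$.

**There is no online price per key.** No function of $\kappa$, integrated over ages, gives the online cost, even up to a constant factor. Different ages compete for the variance of a single bounded score as well as for space.

#### 1.1.2 The exact cost of faint memories

When keys far outnumber bits, each key leaves only a faint trace. In this regime we obtain the leading constant.

**Theorem 1.2** (informal, see Theorem 4.1). *Fix $\alpha$ and a shape $w$, and let $\gamma=\lambda w$ with $\lambda\to0$. The online cost is at least $(1-o(1))A\ln(1/\lambda^2)$. This is attained for sliding windows and for all log-convex shapes of finite cost.*

Exponentials and power laws are log-convex. For a concrete case, take $\alpha=1/2$ and require each of the last $n$ keys to be accepted with probability $1/2+\lambda$. This takes $(2+o(1))\lambda^2n\log_2e$ bits offline and $(4+o(1))\lambda^2n\log_2(1/\lambda)$ bits online. For other shapes the leading constant remains open.

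The lower bounds allow arbitrary update and query rules. In the language-model reading of [11], they apply to any training procedure that sees each random fact once, with weights and optimizer state counted as memory.

### 1.2 Related works

**Filters.** The closest result is the static theorem of [11], and our offline formula is a routine extension of it. For filters without false negatives, supporting updates is known to cost extra space [17, 15, 14, 8]. Naor and Yogev [18] give tight bounds for such filters over a sliding window. In these settings, Bloom filters [2] and fingerprint tables already show that the loss is at most a constant factor for error rates bounded away from one. Stable Bloom filters [10] allow false negatives and realize a particular family of forgetting curves. We know of no earlier characterization over all curves.

**Forgetting curves.** Wang, Brunswic and Sengupta [19] prove an area bound for recalling random values from a finite state, and identify $1/2$ as the critical exponent. Their matching memory is computed from the whole stream. Lahiri and Ganguli [16] bound the memory curves of Markov-chain synapses. Benna and Fusi [1] obtain decay close to $t^{-1/2}$ with one coarse variable per time scale. Lemma 3.7 borrows that idea. It also uses CountSketch [7] and the decomposition of a decay function into windows [9].

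**Streaming lower bounds.** The information budget (3) below is due to Braverman, Garg and Woodruff [5], who used it to show that computing the majority of $n$ random bits needs $\Omega(\log n)$ bits. Adding information over time scales is also central to [4, 6]. Those results concern a prescribed statistic and leave the constants unspecified. A filter chooses its own statistic over an infinite universe. We handle this with a second budget, for the variance of the score, and with a resampling argument that gives the sharp constant.

## 2 Preliminaries and Technical Overview

Information is measured in nats. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless we say otherwise.

### 2.1 Online filters and forgetting curves

We use the universe-independent model of [11], in which a filter sees each element only through an independent uniform *label* in $[0,1]$. A stream of distinct keys is then an i.i.d. sequence $X_1,X_2,\dots$, and a non-key is a fresh label $Y$. A label can be split into independent uniform sub-labels, which serve as hash values. The filter also has a free independent seed $\omega$.

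**Definition 2.1** (Online filter). *An online filter with space $B$ has at most $e^B$ states. Its state after $r$ keys is $M_r=\mathrm{UPDATE}(r,M_{r-1},X_r,\omega)$. It then accepts a query $e$ with probability $f_r(e)=\mathrm{QUERY}(r,M_r,e,\omega)\in[0,1]$. In an offline filter, $M_r$ may be any function of $(r,X_1,\dots,X_r,\omega)$.*

At time $r$, the key $X_{r-t+1}$ has *age* $t$ and *advantage* $\mathbb Ef_r(X_{r-t+1})-\mathbb Ef_r(Y)$.

**Definition 2.2** (Rate of a curve). *Let $\alpha\in(0,1)$. A forgetting curve is a nonincreasing function $\gamma:(0,\infty)\to[0,1-\alpha]$. Let $B(n,\eta)$ be the least space of an online filter such that, at all times $r$, we have $\mathbb Ef_r(Y)=\alpha$ and the key of each age $t\le r$ has advantage at least $\gamma(t/n)-\eta$. Set*

$$R_{\rm on}(\alpha,\gamma)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}B(n,\eta)/n .$$

*The rate $R_{\rm off}$ is defined in the same way for offline filters.*

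Requiring only $\mathbb Ef_r(Y)\le\alpha$ gives the same rates, since a filter can accept extra queries at random.

We write $x=\gamma/\sigma^2$. From $\kappa=\int_\alpha^{\alpha+\gamma}\frac{\alpha+\gamma-u}{u(1-u)}du$ and $\mathrm{KL}\le\chi^2$ we get

$$\frac{\sigma^2x^2}{2(1+x)}\le\kappa\le\sigma^2x^2. \tag{1}$$

Our constructions use three elementary reductions, proved in Appendix A.

**Lemma 2.3.** *Suppose $\gamma(\tau)\to0$ as $\tau\to\infty$.*

1. *(Horizon) To bound $R_{\rm on}$, it suffices to handle streams of length $Hn$ for each constant $H$, with a space budget that is exceeded with probability $o(1)$.*
2. *(Restriction) Serving only a random $p$-fraction of the universe, with the same $\alpha$ and $\gamma$ on that fraction, takes rate at most $pR_{\rm on}(\alpha,\gamma)$.*
3. *(Disjunction) Take finitely many independent filters with nonnegative advantages, whose false positive rates sum to at most $\alpha\le1/2$. They can be combined into a filter with false positive rate $\alpha$ that accepts whenever one of them does. Every key keeps at least half of its largest advantage.*

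### 2.2 Overview of the proofs

**Step 1: two budgets.** Let $K(s)$ be the information the state holds about the key of age $s$, given all earlier keys. These quantities sum to at most $B$. Revealing the keys one at a time also splits the variance of a non-key's score among the ages. These shares sum to at most $\sigma^2$.

**Step 2: an advantage uses both.** The advantage of a key is already present $s$ steps after its arrival, in the conditional expectation of its eventual score. Up to a correction, it is therefore at most $\sqrt{2K(s)V}$, where $V$ is the variance revealed during those $s$ steps. This holds for every $s$ up to the age of the key.

**Step 3: bands.** Group the ages by the order of magnitude $q$ of $\ln(1/x)$. A group uses about $q$ octaves of $s$. So its space, multiplied by its share of the variance, is at least of order $q$ times its area. Cauchy–Schwarz over the groups gives $\Psi^2$. The matching filter divides its false positives among the groups in the corresponding proportions.

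**Step 4: the sharp constant.** The correction in Step 2 comes from rare large jumps in the conditional score. A large jump can be detected from a few independent continuations of the stream. These carry little information about any short block of keys, so large jumps contribute almost nothing.

## 3 A Rate-Distortion Theorem for Forgetting Curves

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$ and every forgetting curve $\gamma$,*

$$R_{\rm off}(\alpha,\gamma)=A,\qquad \frac{A+\Psi^2}{C}\le R_{\rm on}(\alpha,\gamma)\le C(A+\Psi^2).$$

*Infinite values are allowed.*

**Corollary 3.2.** *Fix $\alpha$. In items 2–4, constants may depend on $\alpha$ and on the constants in the description of $\gamma$.*

1. *A window $\gamma=g\mathbf 1_{(0,L]}$ with static price $\kappa$ has $R_{\rm on}\asymp L\kappa\ln(e+\sigma^2/\kappa)$.*
2. *If $\gamma\asymp(1+\tau)^{-1/2}\mathbf 1_{(0,H]}$ with $H\ge2$, then $R_{\rm off}\asymp\ln H$ and $R_{\rm on}\asymp\ln^2H$.*
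3. *If $\gamma\asymp\tau^{-1/2}(\ln\tau)^{-b}$ for large $\tau$, then $R_{\rm off}<\infty$ iff $b>1/2$, and $R_{\rm on}<\infty$ iff $b>1$.*
4. *No function $\varphi$ satisfies $R_{\rm on}\asymp\int\varphi(\kappa(\tau))\,d\tau$ for all curves.*

The offline formula and the corollary are proved in Appendix A. Sections 3.1 and 3.2 prove the online lower bound, and Sections 3.3 and 3.4 give the construction. Both use a discrete form of $\Psi$. For $k\ge0$ let

$$q_k=8(5/4)^k,\qquad\theta_k=e^{-q_k},\qquad y_k=\min\{x,\theta_k\}\,\mathbf 1\{x>\theta_{k+1}\},$$

$$E_k=\sigma^2\int y_k^2\,d\tau,\qquad\Gamma=\sum_{k\ge0}\sqrt{q_kE_k}.$$

We call the nonincreasing function $y_k$ the $k$-th *band*.

**Lemma 3.3.** $A+\Psi^2\asymp A+\Gamma^2$.

*Proof.* By (1), for $\theta\le1$,

$$\tfrac14\sigma^2\min\{x,\theta\}^2\le\min\{\kappa,\sigma^2\theta^2\}\le\sigma^2\min\{x,\theta\}^2. \tag{2}$$

With $z_k=\sqrt{2q_k}$, this gives $E_k/4\le T(z_k)\le\sum_{l\ge k}E_l$. The function $T$ is nonincreasing and at most $A$, and $z_{k+1}-z_k\asymp\sqrt{q_k}$. Hence

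$$\sqrt A+\Psi\asymp\sqrt A+\sum_k\sqrt{q_kT(z_k)}.$$

The last sum is at least $\Gamma/2$ and at most $\sum_l\sqrt{E_l}\sum_{k\le l}\sqrt{q_k}\lesssim\Gamma$. ∎

### 3.1 Budgets for information and variance

Fix an online filter with space $B\ge1$ that meets the requirements of Definition 2.2. Put $\gamma_t=(\gamma(t/n)-\eta)_+$. Let $\mathcal F_i$ be the $\sigma$-field generated by $\omega,X_1,\dots,X_i$.

The filter need not be stationary, so we average over time with a Banach limit, written $\mathrm{Avg}$. This is a positive, shift-invariant linear functional on bounded sequences that extends the usual limit. Being positive, it satisfies Cauchy–Schwarz.

**Information.** Define

$$K_i(s)=I(X_i;M_{i+s-1}\mid\mathcal F_{i-1}),\qquad K(s)=\mathrm{Avg}_i\,K_i(s).$$

By the chain rule, $\sum_{i\le r}K_i(r-i+1)=I(X_1,\dots,X_r;M_r\mid\omega)\le B$. By data processing, $K_i(s)$ is nonincreasing in $s$. Therefore

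$$\sum_{s\ge1}K(s)\le B,\qquad K(s)\le B/s. \tag{3}$$

**Variance.** For a random function $g$ on labels, put $\|g\|^2=\mathbb E\,g(Y)^2$. For a query time $r$ and $i\le r$, let $F_i(e)=\mathbb E[f_r(e)\mid\mathcal F_i]$. Since the filter is online, $F_i$ is determined by $(\omega,M_i)$. Define

$$v(t)=\mathrm{Avg}_r\,\|F_{r-t+1}-F_{r-t}\|^2,\qquad V(t,s)=\sum_{u=t-s+1}^tv(u).$$

Martingale increments are orthogonal, and $f_r(Y)\in[0,1]$ has mean $\alpha$. Therefore

$$\sum_{t\ge1}v(t)\le\sigma^2,\qquad V(t,s)=\mathrm{Avg}_r\,\|F_{r-t+s}-F_{r-t}\|^2. \tag{4}$$

The standard transportation form of Bernstein's inequality (see [3]) links the two budgets.

**Lemma 3.4.** *Let $X$ be a label independent of $\mathcal F$, and let $I=I(X;W\mid\mathcal F)$. If the random function $g$ is determined by $(\mathcal F,W)$ and $|g|\le\theta$, then*

$$\mathbb Eg(X)-\mathbb Eg(Y)\le\sqrt{2I}\,\|g\|+\theta I/3.$$

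*Proof.* The number $I$ is the KL divergence between the laws of $(X,W,\mathcal F)$ and $(Y,W,\mathcal F)$. For $0<u<3/\theta$, the Donsker–Varadhan inequality gives

$$u\,\mathbb Eg(X)\le I+\ln\mathbb Ee^{ug(Y)}\le I+u\,\mathbb Eg(Y)+\frac{u^2\|g\|^2}{2(1-u\theta/3)}.$$

Write $1/u=\theta/3+\mu$. The difference of means is at most $\theta I/3+\mu I+\|g\|^2/(2\mu)$. Now optimize over $\mu>0$. ∎

**Lemma 3.5.** *For $1\le s\le t$, we have $\gamma_t\le\sqrt{2K(s)V(t,s)}+K(s)/3$.*

*Proof.* Let $i=r-t+1$ and $g=F_{i+s-1}-F_{i-1}$. Then $\mathbb EF_{i+s-1}(X_i)=\mathbb Ef_r(X_i)$, while $\mathbb EF_{i-1}(X_i)=\alpha$ and $\mathbb Eg(Y)=0$. So $\mathbb Eg(X_i)-\mathbb Eg(Y)$ is the advantage of $X_i$. Apply Lemma 3.4 with $\mathcal F=\mathcal F_{i-1}$, $W=M_{i+s-1}$ and $\theta=1$, and average over $r$. ∎

### 3.2 The lower bound

**Lemma 3.6.** $\Gamma^2\lesssim R_{\rm on}$.

*Proof.* The keys are independent, so $\sum_{i\le r}I(X_i;M_r\mid\omega)\le B$. Data processing then gives

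$$\sum_t\mathrm{KL}(\mathrm{Bern}(\alpha+\gamma_t)\|\mathrm{Bern}(\alpha))\le B. \tag{5}$$

Put $x_t=\gamma_t/\sigma^2$ and $b=B/\sigma^2\ge1$. By (1), (5) and monotonicity, $x_t>\theta_{k+1}=\theta_k^{5/4}$ implies $t\le4b\theta_k^{-5/2}$. Consider the following sets of integers:

$$S_k=(b\theta_k^{-5/4},\,b\theta_k^{-3/2}],\qquad W_k=(b\theta_k^{-3/2},\,4b\theta_k^{-5/2}],$$

$$\Lambda_k=\{t>2b\theta_k^{-3/2}:\ x_t>\theta_{k+1}\}.$$

The sets $S_k$ are disjoint. Also $W_k\subseteq(be^{1.5q_k},be^{2.7q_k}]$, so no integer lies in more than three of the sets $W_k$. Hence $B_k=\sum_{s\in S_k}K(s)$ and $V_k=\sum_{u\in W_k}v(u)$ satisfy

$$\sum_kB_k\le B,\qquad\sum_kV_k\le3\sigma^2.$$

Let $s\in S_k$ and $t\in\Lambda_k$. By (3), $K(s)\le\sigma^2\theta_{k+1}\le\gamma_t$, so Lemma 3.5 gives $\gamma_t^2\le\frac92K(s)V(t,s)$. Every age counted in $V(t,s)$ lies in $W_k$, and is counted for at most $s$ values of $t$. Thus

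$$\frac1s\sum_{t\in\Lambda_k}\gamma_t^2\le\tfrac92K(s)V_k.$$

Now sum over $s\in S_k$. Since $\sum_{s\in S_k}1/s\ge q_k/4-\ln2\ge q_k/8$, we obtain

$$q_k\sum_{t\in\Lambda_k}\gamma_t^2\le36B_kV_k.$$

Let $\hat E_k=\sigma^2\sum_t\min\{x_t,\theta_k\}^2\mathbf 1\{x_t>\theta_{k+1}\}$. The ages outside $\Lambda_k$ contribute at most $2B\theta_k^{1/2}$ to it. By Cauchy–Schwarz,

$$\sum_k\sqrt{q_k\hat E_k}\le\sqrt{2B}\sum_k\sqrt{q_k}\,\theta_k^{1/4}+\frac6\sigma\sum_k\sqrt{B_kV_k}\lesssim\sqrt B.$$

Finally, $\hat E_k/n$ is a Riemann sum of a bounded monotone function. Letting $n\to\infty$ and then $\eta\downarrow0$ turns it into $E_k$. Fatou's lemma for the sum over $k$ finishes the proof. ∎

### 3.3 A filter for one band

A band can span many octaves of age, and one full counter per octave would cost an extra logarithm. Each cell will instead keep one exact counter and $O(1)$ bits per level.

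**Lemma 3.7.** *Let $y$ be nonincreasing with values in $\{0\}\cup[\theta,10^{-3}]$. Then $R_{\rm on}(1/2,y)\lesssim\ln(1/\theta)\int y^2$.*

*Proof.* Assume $0<\int y^2<\infty$. The *levels* are the integers $j$ with $\theta/2<2^{-j}\le y(\tau)$ for some $\tau$. There are $O(\ln(1/\theta))$ of them. Set

$$L_j=\sup\{\tau:y(\tau)\ge2^{-j}\},\qquad\ell_j=\lceil L_jn\rceil,\qquad m=\Big\lceil10^6n\int y^2\Big\rceil.$$

Let $D_j$ be the least power of two that is at least $\max\{1,\sqrt{\ell_j/m}\}$. We have $D_j^2\le1+4\ell_j/m$ and $\sum_j4^{-j}L_j\le\frac43\int y^2$. So for large $n$,

$$\zeta:=\sum_j4^{-j}D_j^2\le10^{-4}.$$

In particular $D_j\le2/\theta$.

**Update.** Hash each element to one of $m$ cells and to a sign. Let $S$ be the sum of the signs of all keys a cell has received. For each level $j$, cut time into epochs of length $\ell_j$. *Window $j$* consists of the current and the previous epoch.

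The seed gives each cell independent uniform offsets $U_j\in\{0,\dots,D_j-1\}$. The cell stores $S$ modulo $\max_jD_j$. For each $j$, it also stores the net change of $\lfloor(S+U_j)/D_j\rfloor$ during each of the two epochs. The stored residue suffices to update these counts.

**Query.** Let $N_j$ be the sum of the two level-$j$ counts in the cell of $e$, and put $Q=8\sum_j2^{-j}D_jN_j$. Accept with probability $\frac12\big(1+\mathrm{clip}(\mathrm{sign}(e)\,Q)\big)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$.

**Analysis.** A non-key has an independent sign, so it is accepted with probability $1/2$.

Let $\Sigma_j$ be the cell's signed count in window $j$. Then $N_j=\lfloor(\Sigma_j+U_j')/D_j\rfloor$, where, given the keys, the $U_j'$ are independent and uniform on $\{0,\dots,D_j-1\}$. This rounding is unbiased, and its law commutes with negation. So for a key $e$, the variable $\mathrm{sign}(e)\,Q$ is distributed as

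$$8\sum_j2^{-j}D_j\left\lfloor\frac{\Sigma_j^-+\mathbf 1\{e\text{ is in window }j\}+U_j'}{D_j}\right\rfloor,$$

where $\Sigma_j^-$ omits $e$. Let $Q^-$ be the same expression without the indicators. It is symmetric, so $\mathbb E\,\mathrm{clip}(Q^-)=0$.

For any set of levels, $(\sum2^{-j})^2\le4\sum4^{-j}$. Applying this to the windows containing each key gives

$$\mathrm{Var}\Big(\sum_j2^{-j}\Sigma_j^-\Big)\le\frac8m\sum_j4^{-j}\ell_j\le8\zeta.$$

Rounding adds variance at most $\zeta$. Hence $\mathbb E(Q^-)^2\le576\zeta$, and $|Q^-|\le1/2$ with probability at least $1/2$.

Suppose $e$ has age $\tau n$ with $2^{-j}\le y(\tau)<2^{1-j}$. Then $e$ is in window $j$. We drop the indicators of the other levels, which can only lower the score. The remaining indicator raises $Q^-$ by $\mu=8\cdot2^{-j}D_j\le0.08$ on the event $\Sigma_j^-+U_j'\equiv-1\pmod{D_j}$.

This event has probability $1/D_j$, and is independent of all the counts and of the other offsets. Changing $U_j'$ moves $Q^-$ by at most $\mu$. So, given the event, $|Q^-|\le1/2+\mu$ with probability at least $1/2$, and in that case no clipping occurs. The advantage is therefore at least

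$$\frac12\cdot\frac1{D_j}\cdot\frac12\cdot\mu=2^{1-j}>y(\tau).$$

By monotonicity, all other keys have nonnegative advantage.

**Space.** The residue takes $O(\ln(1/\theta))$ nats. Each epoch count has expected absolute value at most $\sqrt{\ell_j/m}/D_j\le1$, and we write it in unary. The expected total length is $O(m\ln(1/\theta))$. Changing one key, or one cell's offsets, changes the total by $O(\ln(1/\theta))$. McDiarmid's inequality and a union bound over $Hn$ times allow us to apply Lemma 2.3(1). ∎

### 3.4 Combining the results

*Proof of the online part of Theorem 3.1.* Inequality (5) gives $R_{\rm on}\ge A$. With Lemmas 3.3 and 3.6, this proves the lower bound. For the upper bound we may assume that $A$ and $\Gamma$ are finite, so that $\gamma(\tau)\to0$. First let $\alpha\le1/2$. We take the disjunction of two families of filters.

**Ages with $0<x\le\theta_1$.** For $k\ge1$ put

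$$p_k=\frac{\sqrt{q_kE_k}}{2\Gamma}+2^{-k-2},\qquad\text{so that}\quad\sum_kp_k\le1.$$

The nonzero values of $2y_k/p_k$ lie between $\theta_{k+1}$ and $2^{k+3}\theta_k\le10^{-3}$. Run Lemma 3.7 for this curve on an $\alpha p_k$-fraction of the universe, and reject elsewhere. This component has false positive rate $\alpha p_k/2$, advantage at least $2\alpha y_k$, and rate $O(q_kE_k/p_k)$.

The false positive rates sum to at most $\alpha/2$, and the rates sum to $O(\Gamma^2)$. Each age under consideration has $x=y_k$ for some $k\ge1$, so its advantage after disjunction is at least $\alpha x\ge\gamma$. A given tolerance $\eta$ needs only finitely many $k$.

**Ages with $x>\theta_1$.** Here $\gamma>c\alpha$, where $c=\theta_1/2$. For each integer $j\ge0$ with $2^{-j}\ge c\alpha$, set

$$L_j=\sup\{\tau:\gamma(\tau)>2^{-j-3}\},\qquad\varepsilon_j=\tfrac12(c\alpha2^j)^2,$$

omitting $j$ if the set is empty. Component $j$ serves a $2^{-j}$-fraction of the universe. It keeps Bloom filters for the current and previous epochs of length $\lceil L_jn\rceil$, with combined false positive rate at most $\varepsilon_j$ on that fraction. Its rate is $O(2^{-j}L_j\ln(1/\varepsilon_j))$. The overall false positive rates sum to at most $\sum_j2^{-j}\varepsilon_j\le c\alpha\le\alpha/2$.

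If $\gamma(\tau)>1/4$, component $0$ accepts the key surely. If $2^{-j-3}<\gamma(\tau)\le2^{-j-2}$, component $j$ gives advantage at least $2^{-j-1}$, which is still at least $\gamma(\tau)$ after disjunction. The total rate is at most a constant times

$$\int\sum_{j:\ c\alpha\le2^{-j}<8\gamma}2^{-j}\ln\frac1{\varepsilon_j}\,d\tau\lesssim\int_{\gamma>c\alpha/8}\gamma\ln(e+\gamma/\alpha)\,d\tau\lesssim A.$$

The last step uses $\kappa\ge\gamma\ln(1+\gamma/\alpha)-\gamma$, together with $\kappa\gtrsim\gamma$ on this range, which follows from (1).

**The case $\alpha>1/2$.** Let $p=2(1-\alpha)\asymp\sigma^2$. On a $p$-fraction of the universe, run the filter for false positive rate $1/2$ and curve $\gamma'=\gamma/p$. Accept everything else. This has false positive rate $\alpha$ and curve $\gamma$. Since $x'=2\alpha x\le2$, inequality (1) gives $p\kappa'\asymp\kappa$. Thus $pA'\asymp A$ and $pT'(z)\asymp T(z)$, and the rate is $O(A+\Psi^2)$. ∎

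## 4 Faint Memories

A *shape* is a bounded, nonincreasing, nonzero function $w:(0,\infty)\to[0,\infty)$ such that

$$\int_0^\infty\big\|\min\{w,e^{-z^2/2}\}\big\|_2\,dz<\infty, \tag{6}$$

where $\|\cdot\|_2$ is the norm of $L^2(0,\infty)$. By (2) and Theorem 3.1, condition (6) says exactly that the curves $\lambda w$ have finite online rate. For fixed $\alpha$, the curve $\lambda w$ has $A=(1+o(1))\lambda^2\|w\|_2^2/(2\sigma^2)$ as $\lambda\to0$.

**Theorem 4.1.** *Fix $\alpha$ and a shape $w$. As $\lambda\to0$,*

$$R_{\rm on}(\alpha,\lambda w)\ge(1-o(1))\frac{\|w\|_2^2}{\sigma^2}\,\lambda^2\ln\frac1\lambda .$$

*If $w=\mathbf 1_{(0,1]}$, or if $w$ is positive and log-convex, the reverse inequality holds with $1+o(1)$ in place of $1-o(1)$.*

### 4.1 Removing large jumps

The term $K(s)/3$ makes Lemma 3.5 ineffective for $s$ below about $\lambda n$. The sharp constant needs all $s$ down to about $\lambda^2n$. The next lemma replaces that term.

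**Lemma 4.2.** *Fix times $p<p'\le r$ and a set $I_0$ of $h$ positions in $(p,p']$. Let $\Delta=F_{p'}-F_p$, and put*

$$K=\frac1h\sum_{i\in I_0}I(X_i;M_{p'}\mid\mathcal F_p),\qquad J=\frac1h\,I(X_{p+1},\dots,X_{p'};M_r\mid\mathcal F_p).$$

*For all $a\ge1$ and $\delta\in(0,1)$, the mean advantage at time $r$ of the keys in $I_0$ is at most*

$$\sqrt{2K}\left[(1+30\delta)\big(\|\Delta\|+4ae^{-a^2/16}\big)+\frac{4a}\delta\sqrt J\right].$$

*Proof.* Write $\nu=\|\Delta\|+4ae^{-a^2/16}$. For a random function $g$, let

$$\mathcal S(g)=\frac1h\sum_{i\in I_0}\mathbb Eg(X_i)-\mathbb Eg(Y).$$

This is linear in $g$, and the mean advantage is $\mathcal S(\Delta)$. By Lemma 3.4 and concavity,

$$\mathcal S(g)\le\sqrt{2K}\,\|g\|+\theta K/3 \tag{7}$$

whenever $|g|\le\theta$ and $g$ is determined by $(\mathcal F_p,M_{p'})$. If $\delta^2K<J$, then $K\le\sqrt{KJ}/\delta$, and (7) with $g=\Delta$ proves the lemma. So assume $\delta^2K\ge J$.

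**Step 1: independent continuations.** Run the filter from time $p'$ to time $r$ repeatedly, each time with fresh keys. This gives states $M^{(1)},M^{(2)},\dots$ and score functions $f^{(1)},f^{(2)},\dots$, which are i.i.d. given $\mathcal F_{p'}$. Since the keys are independent and the runs are conditionally independent,

$$\sum_{i\in I_0}I(X_i;M^{(1)},\dots,M^{(\rho)}\mid\mathcal F_p)\le I(X_{p+1},\dots,X_{p'};M^{(1)},\dots,M^{(\rho)}\mid\mathcal F_p)\le\rho hJ.$$

So if $|g|\le\theta$ and $g$ is determined by $\mathcal F_p$ and $\rho$ of these states, then

$$\mathcal S(g)\le\sqrt{2\rho J}\,\|g\|+\theta\rho J/3. \tag{8}$$

Put $G_\rho=\frac1\rho\sum_{l\le\rho}f^{(l)}-F_p$, which has conditional mean $\Delta$ given $\mathcal F_{p'}$. Let $\vartheta_\rho=a/\sqrt\rho$, and let $c_\rho$ denote clipping to $[-\vartheta_\rho,\vartheta_\rho]$. Since $a\ge1$, we have $\mathcal S(\Delta)=\mathcal S(G_1)=\mathcal S(c_1(G_1))$. If $J=0$, then (8) gives $\mathcal S(\Delta)\le0$, so assume $J>0$.

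**Step 2: doubling the number of runs.** Write $G_{2\rho}=(G'+G'')/2$, where $G'$ and $G''$ each use $\rho$ runs. Then

$$\mathcal S(c_\rho(G_\rho))-\mathcal S(c_{2\rho}(G_{2\rho}))=\mathcal S(\Xi_\rho),\qquad\Xi_\rho=\frac{c_\rho(G')+c_\rho(G'')}2-c_{2\rho}(G_{2\rho}).$$

We have $|\Xi_\rho|\le2\vartheta_\rho$. Moreover, $\Xi_\rho$ vanishes wherever $|\Delta|$, $|G'-\Delta|$ and $|G''-\Delta|$ are all at most $\vartheta_\rho/4$, because no clipping occurs there. By the inequalities of Markov and Hoeffding,

$$\|\Xi_\rho\|^2\le4\vartheta_\rho^2\left(\frac{16\|\Delta\|^2}{\vartheta_\rho^2}+4e^{-a^2/8}\right)\le64\nu^2.$$

Now (8), with $2\rho$ runs, gives $\mathcal S(\Xi_\rho)\le16\nu\sqrt{\rho J}+\frac43a\sqrt\rho\,J$. Summing the geometric series, for every power of two $\rho$ we get

$$\mathcal S(\Delta)\le\mathcal S(c_\rho(G_\rho))+40\nu\sqrt{\rho J}+4a\sqrt\rho\,J. \tag{9}$$

**Step 3: the clipped part.** Let $g=\mathbb E[c_\rho(G_\rho)\mid\mathcal F_{p'}]$. Then $\mathcal S(g)=\mathcal S(c_\rho(G_\rho))$ and $|g|\le\vartheta_\rho$. Also, $g$ is determined by $(\mathcal F_p,M_{p'})$.

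At a point where $\Delta\ge0$, let $\chi=\mathbf 1\{|G_\rho-\Delta|>\vartheta_\rho\}$. Clipping is monotone, and $|G_\rho|$ and $|G_\rho-\Delta|$ are at most $1$. Hence

$$G_\rho-\Delta-\chi\le c_\rho(G_\rho)\le G_\rho+\chi.$$

Take conditional expectations and apply Hoeffding's inequality. This gives $|g|\le|\Delta|+2e^{-2a^2}$, and the case $\Delta<0$ is symmetric. Thus $\|g\|\le\nu$, and (7) and (9) yield

$$\mathcal S(\Delta)\le\big(\sqrt{2K}+40\sqrt{\rho J}\big)\nu+\frac{aK}{3\sqrt\rho}+4a\sqrt\rho\,J.$$

Choose the power of two $\rho\ge1$ with $\delta^2K/(2J)<\rho\le\delta^2K/J$. The first term is at most $\sqrt{2K}(1+30\delta)\nu$. The other two sum to at most $4a\sqrt{2KJ}/\delta$. ∎

*Proof of the lower bound in Theorem 4.1.* Fix a small $\delta>0$ and a large $H$. We may assume $B\le\lambda^{2-\delta}n$, since otherwise the bound holds for small $\lambda$. For an integer $s\in[\lambda^{2-2\delta}n,\lambda^\delta n]$, set

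$$h=\lceil\delta s\rceil,\qquad\ell=s+h,\qquad Q=\lfloor Hn/\ell\rfloor,\qquad a=\ln(1/\lambda).$$

For $1\le q\le Q$, apply Lemma 4.2 to the block of keys with ages in $((q-1)\ell,q\ell]$. Take $I_0$ to be its $h$ oldest keys. Each $i\in I_0$ precedes the end of the block by at least $s$ steps, so

$$I(X_i;M_{p'}\mid\mathcal F_p)\le I(X_i;M_{p'}\mid\mathcal F_{i-1})\le K_i(s).$$

By the chain rule, the time average of $J$ is $J_q=\frac1h\sum_{(q-1)\ell<u\le q\ell}K(u)$. Averaging over the query time therefore gives

$$\gamma_{q\ell}\le\sqrt{2K(s)}\left[(1+30\delta)\Big(\sqrt{V(q\ell,\ell)}+4ae^{-a^2/16}\Big)+\frac{4a}\delta\sqrt{J_q}\right].$$

Take the Euclidean norm over $q$. By (3) and (4),

$$\Big(\sum_{q\le Q}\gamma_{q\ell}^2\Big)^{1/2}\le\sqrt{2K(s)}\left[(1+30\delta)\big(\sigma+4a\sqrt Q\,e^{-a^2/16}\big)+\frac{4a}\delta\sqrt{B/h}\right].$$

Here $Q\le H\lambda^{-2}$ and $B/h\le\lambda^\delta/\delta$. So for small $\lambda$, uniformly in $s$, the bracket is at most $(1+31\delta)\sigma$. Also $\ell\le\delta n$ for small $\lambda$ and large $n$. By monotonicity of $w$,

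$$K(s)\ge\frac n\ell\cdot\frac{\int_\delta^H(\lambda w-\eta)_+^2\,d\tau}{2\sigma^2(1+31\delta)^2}.$$

Sum over $s$ using (3), then let $n\to\infty$ and $\eta\downarrow0$:

$$R_{\rm on}\ge\frac{2-3\delta}{2(1+\delta)(1+31\delta)^2}\cdot\frac{\int_\delta^Hw^2}{\sigma^2}\,\lambda^2\ln\frac1\lambda .$$

Since $\delta$ and $H$ were arbitrary, the bound follows. ∎

### 4.2 An optimal filter from stopped random walks

To meet the bound, the score must use its whole variance budget, so it must be nearly binary. It must also weight its past increments in proportion to $w$. A binary autoregression [12] has both properties. We simulate one in each cell, using the arriving keys as its source of randomness.

**Lemma 4.3.** *Let $\pi_1,\dots,\pi_d\ge0$ have sum less than $1$. Define $u_0=1$ and $u_j=\sum_{i=1}^{\min(j,d)}\pi_iu_{j-i}$. Fix $L>0$ and $\delta\in(0,1)$. Let $w_*\ge0$ be nonincreasing, with $w_*(\tau)\le u_j$ for all integers $0\le j\le\tau/L+\delta$. Then, as $\lambda\to0$,*

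$$R_{\rm on}(\alpha,\lambda w_*)\le(1+o(1))\frac{L\sum_ju_j^2}{\sigma^2}\,\lambda^2\ln\frac1\lambda .$$

*Proof.* Let $(Z_k)$ be a stationary binary Markov chain of order $d$ with

$$\mathbb P(Z_k=1\mid\text{past})=p_k:=\alpha+\sum_i\pi_i(Z_{k-i}-\alpha).$$

It has mean $\alpha$, and $p_k$ is bounded away from $0$ and $1$. The innovations $\xi_k=Z_k-p_k$ are martingale differences. Inverting the recursion gives

$$Z_k-\alpha=\sum_{j\ge0}u_j\xi_{k-j},\qquad v_*:=\mathbb E\xi_k^2=\frac{\sigma^2}{\sum_ju_j^2}. \tag{10}$$

Fix $\varepsilon>0$, and set

$$\ell=\lceil Ln\rceil,\qquad N=\left\lceil\frac1{\lambda\sqrt{\ln(1/\lambda)}}\right\rceil,\qquad m=\left\lceil\frac{(1+\varepsilon)\lambda\ell}{Nv_*}\right\rceil.$$

Below, $o(1)$ refers to $n\to\infty$ followed by $\lambda\to0$.

**Update.** Hash elements to $m$ cells. Each cell cuts the stream into rounds of $\ell$ steps, with an independent uniform phase. At the start of round $k$, the cell becomes *active* and sets $P=p_k$. While it is active, each arriving key $X$ changes $P$ by

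$$\frac1N\left(\mathbf 1\{X\text{ hashes to this cell}\}-\frac1m\right).$$

The cell stops when $P$ leaves $[1/N,1-1/N]$, or after $\lfloor\delta\ell\rfloor$ steps. It then uses the seed to draw $Z_k\sim\mathrm{Bern}(P)$, and holds $P=Z_k$ until the round ends.

Within a round, $P$ is a $[0,1]$-valued martingale, so the bits $Z_k$ follow the chain above. We start each cell in stationarity, drawing its earlier bits and the missing part of its first round from the seed.

**Query.** Accept with probability equal to the current value of $P$ in the query's cell. The false positive rate is $\alpha$.

**Analysis.** Let $\Theta$ be the number of active steps in a round, and let $P_*$ be the value at which the walk stops. Orthogonality of increments gives

$$v_*=\frac{(1-1/m)\,\mathbb E\Theta}{mN^2}+\mathbb E[P_*(1-P_*)].$$

Hence $\mathbb E\Theta/\ell=O(\lambda N)=o(1)$, and the time limit is reached with probability $o(1)$. Otherwise $P_*(1-P_*)\le1/N$. It follows that $\mathbb E\Theta=(1+o(1))mN^2v_*$. Because the phase is uniform, a cell is active at any given step with probability

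$$\mathbb E\Theta/\ell=(1+o(1))(1+\varepsilon)\lambda N. \tag{11}$$

Consider a key $X_i$ of age $\tau n$ at the query time. Fix a cell and its phase. Suppose the key arrives in round $k$ and the query is made in round $k+j$. If the cell is active at step $i$, then $j\le\tau/L+\delta$.

The cell's value at the query time is the conditional mean of $Z_{k+j}$, given the keys and coins used so far. By (10), step $i$ changes this conditional mean by $u_j$ times the change in $P$. The final coin toss has conditional mean zero. So the covariance of the queried value with $\mathbf 1\{X_i\text{ hashes to this cell}\}$ equals

$$\frac{1-1/m}{mN}\,\mathbb E\big[u_j\mathbf 1\{\text{active at step }i\}\big].$$

The advantage of $X_i$ is the sum of these covariances over the $m$ cells. By (11), it is at least $(1-o(1))(1+\varepsilon)\lambda w_*(\tau)\ge\lambda w_*(\tau)$.

**Space.** Each cell stores its $d$ previous bits, its current bit, and an activity flag. This contributes rate $O(\lambda/N)=o(\lambda^2\ln(1/\lambda))$.

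An active cell also stores the number of keys it has received in this round. Given the clock and $p_k$, the constraint $P\in[0,1]$ leaves at most $N+1$ possible values. By (11), the expected number of active cells is $(1+o(1))(1+\varepsilon)^2\lambda^2\ell/v_*$. One key affects at most two cells, and each cell has its own independent part of the seed. So McDiarmid's inequality and Lemma 2.3(1) apply. The rate is at most

$$(1+o(1))(1+\varepsilon)^2\,\frac{L}{v_*}\,\lambda^2\ln(N+1).$$

Since $\ln N\sim\ln(1/\lambda)$ and $\varepsilon$ was arbitrary, the lemma follows. ∎

To choose the coefficients, we use a classical result.

**Theorem 4.4** (Kaluza [13]). *Let $\tilde u_0=1$, and suppose $\tilde u_j>0$ and $\tilde u_j^2\le\tilde u_{j-1}\tilde u_{j+1}$ for all $j\ge1$. Then the numbers $\pi_i$ defined by $\tilde u_j=\sum_{i=1}^j\pi_i\tilde u_{j-i}$ for $j\ge1$ are nonnegative.*

*Proof of the upper bound in Theorem 4.1.* For the window, apply Lemma 4.3 with all $\pi_i=0$ and $L=1/(1-2\delta)$, and let $\delta\to0$.

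Now let $w$ be log-convex, scaled so that $w(0):=w(0+)=1$. Fix $H$ and $L$. Apply Theorem 4.4 to $\tilde u_j=w(jL)$, and keep the first $d=\lceil H/L\rceil+1$ coefficients. The resulting sequence has $u_j=\tilde u_j$ for $j\le d$, and $0\le u_j\le\tilde u_j$ for all $j$. The kept coefficients sum to less than $1$. Otherwise induction would give $u_j\ge\tilde u_d>0$ for all $j$, whereas $\tilde u_j\to0$.

For $\tau\le H$ and $j\le\tau/L+1$, log-convexity gives $u_j\ge w(\tau+L)\ge w(L)w(\tau)$. So Lemma 4.3 applies to $w_*=w(L)\,w\,\mathbf 1_{(0,H]}$. Also $L\sum_ju_j^2\le L+\|w\|_2^2$. Letting $L\to0$, we get, for every fixed $H$,

$$R_{\rm on}(\alpha,\lambda w\mathbf 1_{(0,H]})\le(1+o(1))\frac{\|w\|_2^2}{\sigma^2}\,\lambda^2\ln\frac1\lambda . \tag{12}$$

It remains to serve the ages beyond $H$. Let $w_H=\min\{w,w(H)\}$, and fix $\varepsilon\in(0,1)$. On a $(1-\varepsilon)$-fraction of the universe, use (12) with amplitude $\lambda/(1-\varepsilon)$. On the rest, use Theorem 3.1 for the curve $\lambda w_H/\varepsilon$. Together these give advantage at least $\lambda w$ at every age.

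To bound the cost of the second part, put $\mu=\lambda/(\varepsilon\sigma^2)$ and $z_*=\sqrt{2\ln(1/\mu)}$. For $z\ge0$ we have $e^{-(z_*+z)^2/2}\le\mu e^{-z^2/2}$. Splitting the integral at $z_*$ and using (2), this curve has

$$\Psi\le\sigma\mu\left(z_*\|w_H\|_2+\int_0^\infty\big\|\min\{w,e^{-z^2/2}\}\big\|_2\,dz\right).$$

By (6), its contribution to the rate is at most an absolute constant times

$$\frac{\|w_H\|_2^2+o(1)}{\varepsilon\sigma^2}\,\lambda^2\ln\frac1\lambda .$$

By dominated convergence, $\|w_H\|_2\to0$ as $H\to\infty$. Letting $H\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## References

[1] M. K. Benna and S. Fusi. Computational principles of synaptic memory consolidation. *Nature Neuroscience*, 19, 2016.

[2] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM*, 13(7), 1970.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

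[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. In *STOC*, 2024.

[5] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[6] M. Braverman and O. Zamir. Optimality of frequency moment estimation. In *STOC*, 2025.

[7] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[8] Q. Chen, Z. Shen, and Z. Yu. Beyond the static barrier for ordinary dynamic approximate membership. arXiv:2608.22413, 2026.

[9] E. Cohen and M. Strauss. Maintaining time-decaying stream aggregates. In *PODS*, 2003.

[10] F. Deng and D. Rafiei. Approximately detecting duplicates for streaming data using stable Bloom filters. In *SIGMOD*, 2006.

[11] A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026. Earlier version: *A Rate-Distortion Theory for Membership Testing: From Filters to LLM Hallucination*, November 2025.

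[12] P. A. Jacobs and P. A. W. Lewis. Stationary discrete autoregressive-moving average time series generated by mixtures. *J. Time Series Analysis*, 4, 1983.

[13] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.*, 28, 1928.

[14] W. Kuszmaul, J. Liang, and R. Zhou. Fingerprint filters are optimal. In *FOCS*, 2025.

[15] W. Kuszmaul and S. Walzer. Space lower bounds for dynamic filters and value-dynamic retrieval. In *STOC*, 2024.

[16] S. Lahiri and S. Ganguli. A memory frontier for complex synapses. In *NeurIPS*, 2013.

[17] S. Lovett and E. Porat. A lower bound for dynamic approximate membership data structures. In *FOCS*, 2010.

[18] M. Naor and E. Yogev. Tight bounds for sliding Bloom filters. arXiv:1304.5872, 2013.

[19] J. Wang, L. Brunswic, and B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.

## A Missing Proofs from Sections 2 and 3

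### A.1 Proof of Lemma 2.3

**Horizon.** Choose $\tau_0$ with $\gamma(\tau_0)\le\eta$, and let $H=\tau_0/\eta$. Restart the filter every $\lceil Hn\rceil$ keys, with a uniform phase taken from the seed. A key of age at most $\tau_0n$ has been erased with probability at most $\eta$, and erased keys have advantage zero. So every requirement is met up to $O(\eta)$.

If the state would exceed its budget, answer $\alpha$ until the next restart. This changes all means by $o(1)$. Mixing the score with the constant $0$ or $1$, with weight $o(1)$, restores the false positive rate exactly.

**Restriction.** Select elements with probability $p$ using a fresh sub-label. Feed the selected keys to a filter with time unit $n'=\lceil(1+\eta)pn\rceil$. Over a finite horizon, its clock takes $O(\ln n)$ space.

By the law of large numbers, there is a constant $t_0$ such that a selected key of age $t\ge t_0$ has inner age $t'\le(1+\eta)pt$ with probability at least $1-\eta$. In that case $\gamma(t'/n')\ge\gamma(t/n)$. For $t<t_0$, we have $\gamma(t'/n')\to\gamma(0+)$ as $n\to\infty$. Now let $\eta\downarrow0$.

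**Disjunction.** Accept if any component accepts. Include as one more component an independent coin, chosen so that the false positive rates $\alpha_l$ satisfy $\prod_l(1-\alpha_l)=1-\alpha$. A key with advantage $g$ in component $1$ is rejected with probability at most

$$(1-\alpha_1-g)\prod_{l\ne1}(1-\alpha_l)\le1-\alpha-g/2.$$

The tolerances of the finitely many components add, and each can be made arbitrarily small. ∎

### A.2 The offline rate

Inequality (5) did not use the online property, so $R_{\rm off}\ge A$.

Conversely, let $A<\infty$. Round $\gamma$ down to a multiple of $\eta/2$. The resulting curve $\gamma^-$ has finitely many positive steps, each of finite length. Let candidate $l$ accept an element when its $l$-th sub-label is at most $\alpha$. Call a candidate *good* if, on each step, it accepts at least an $(\alpha+\gamma^-)$-fraction of the keys with ages in that step.

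By the standard lower bound on binomial tails, candidates are independently good with probability at least $e^{-nA-o(n)}$. So one of the first $e^{nA+o(n)}$ candidates is good with probability $1-o(1)$. Store the index of the first good one, or index $1$ if there is none. Keys within a step are exchangeable, so each has advantage at least $\gamma^--o(1)$. All other elements are accepted with probability exactly $\alpha$. ∎

### A.3 Proof of Corollary 3.2

1. Here $T(z)=L\min\{\kappa,\sigma^2e^{-z^2}\}$. Hence $\Psi=\sqrt{L\kappa}\,\big(\sqrt{\max\{0,\ln(\sigma^2/\kappa)\}}+O(1)\big)$.

2. We have $A\asymp\ln H$, and $T(z)\gtrsim\ln H$ for $z^2\le\frac12\ln H$. Also $T(z)\le\min\{A,He^{-z^2}\}$. So $\Psi\asymp\ln H$.

3. The area is finite exactly when $b>1/2$. In that case $\kappa$ crosses $\sigma^2e^{-z^2}$ at an age with $\ln\tau\sim z^2$. Thus $T(z)\asymp z^{2-4b}$ for large $z$, and $\Psi$ is finite exactly when $b>1$.

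4. Item 1 forces $\varphi(\kappa)\asymp\kappa\ln(e+\sigma^2/\kappa)$. Take $\gamma\asymp\tau^{-1/2}/(\ln\tau\,\ln\ln\tau)$ for large $\tau$. Then $\int\varphi(\kappa)\,d\tau<\infty$. But $T(z)\asymp(z\ln z)^{-2}$ for large $z$, so $\Psi=\infty$ and $R_{\rm on}=\infty$. ∎
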